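\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\vzero}{\bar{0}}
\newcommand{\vone}{\bar{1}}
\DeclareMathOperator{\val}{val}

\title{\textbf{Non-monotone Submodular + Concave:\\ The Optimal Trade-off}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitra, Feldman and Karbasi obtained a $1/e$-approximation for maximizing $F=G+C$ over a solvable down-closed convex body, where $G$ is DR-submodular, $C$ is concave, and both are non-negative. Given separate oracles for $G$ and $C$, we characterize all pairs $(\alpha,\beta)$ for which one can efficiently guarantee the value $\alpha G(o)+\beta C(o)$ against every feasible point $o$, up to an arbitrarily small error. A single deterministic Frank-Wolfe style algorithm attains all these pairs at once, with no smoothness parameter, and every other pair requires exponentially many queries. The characterization is variational in general. For $\beta\ge4-2\sqrt3\approx0.536$ it is explicit: the optimal coefficient is $\alpha=1-\beta$. In particular, our algorithm has the optimal approximation ratio for $F$, which we show lies between $0.4641$ and $0.4686$. We also prove that this trade-off cannot be attained with an oracle for $F$ alone.
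\end{abstract}

\section{Introduction}

First-order methods can find the maximum of a concave function, and they can approximate the maximum of a DR-submodular function within a constant factor. Many objectives in machine learning contain one term of each kind. A submodular term may reward diversity, for example, while a concave term regularizes the solution or rewards similarity. Such a sum usually belongs to neither class, and so it needs its own theory.

Mitra, Feldman and Karbasi~\cite{MFK} began this theory. For $F=G+C$, with $G$ DR-submodular and $C$ concave, they proved guarantees of the form $F(y)\ge\alpha G(o)+\beta C(o)$, up to a small error. When $G$ is monotone and both functions are non-negative, they obtained $(\alpha,\beta)=(1-1/e,1)$, and neither coefficient can be raised. When $G$ is not monotone and the feasible set is down-closed, they obtained $(1/e,1/e)$, or $(1/e,1-1/e)$ if $C$ is monotone.

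The special case $C=0$ has since been settled. Its optimal ratio is a constant $\chi\in[0.4641,0.4705]$~\cite{AL,AD,CGLSZ}. This does not by itself improve the ratio for the sum, since maximizing the two summands separately and keeping the better point gives only $\chi/(1+\chi)<1/e$. We settle the non-monotone case for the sum. Our contributions are the following.

\begin{itemize}
\item We define a convex region $\cR\subseteq[0,1]^2$ and give the algorithm \textsc{Balancing Frank-Wolfe}. For every fixed $\eps>0$ it runs in polynomial time, and its output has value at least $\alpha G(o)+\beta C(o)-\eps\cdot\OPT$ for all $(\alpha,\beta)\in\cR$ and all feasible $o$ (Theorem~\ref{thm:main}). Every pair outside $\cR$ requires exponentially many queries, even for monotone $C$ (Theorem~\ref{thm:hard}).
\item For $\beta\ge4-2\sqrt3$, the boundary of $\cR$ is the line $\alpha+\beta=1$. The algorithm \textsc{Shrinking Frank-Wolfe} attains this segment in time polynomial also in $1/\eps$ (Theorem~\ref{thm:fast}). The segment contains $(0.464\ldots,0.535\ldots)$ and $(1/e,1-1/e)$, so the latter pair needs no monotonicity.
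\item The optimal approximation ratio for $F$ lies in $[2\sqrt3-3,\,119/254]$ (Theorem~\ref{thm:shape}). The upper bound is smaller than the best one known for $C=0$.
\end{itemize}

Our algorithms query $G$ and $C$ separately. So do the two algorithms of~\cite{MFK} that reach $\beta=1$, but their algorithm for non-monotone $G$ uses only $\nabla F$. Theorem~\ref{thm:sum} shows that the stronger access is necessary for attaining all of $\cR$.

\paragraph{Related Work.}
For non-monotone DR-submodular maximization over a down-closed body, the ratio $1/e$ of Measured Continuous Greedy~\cite{FNS} was improved in several steps to $0.401$~\cite{BF}. Aggarwal and Lu~\cite{AL} then reached $4/9$, and Aggarwal and Du~\cite{AD} reached $2\sqrt3-3$, both by reductions to online linear optimization in the spirit of~\cite{PA}. Using the symmetry gap technique of Vondr\'ak~\cite{V}, Feldman and Kuhnle~\cite{FK} proved a hardness of $8/17$, and Aggarwal and Lu one of about $0.47044$. Bifactor guarantees for a non-monotone submodular set function plus a \emph{linear} function were studied by Bodek and Feldman~\cite{BoF} and by Qi~\cite{Qi}, whose constrained bounds are tight for $\beta\ge e/(e+1)$.

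The closest work is that of Chen, Gao, Lin, Sun and Zhang~\cite{CGLSZ}, who characterized $\chi$. We take from them the notion of a balanced test and its use in lower bounds. We also take the plan of skipping an intermediate scale of coordinates and describing the small coordinates by a pair of functions. The greedy increments that we use for small coordinates appear in~\cite{AD}. We add two main ingredients. First, we show that the concave summand is captured exactly by one extra term, $\min_jy_j/q_j$, in the value of a test. Second, whereas~\cite{CGLSZ} extract an ascent direction from linear programs, we try a fixed family of directions and apply the minimax theorem to the visited points, much as in Blackwell's approachability~\cite{Bl}. This lets one execution serve all pairs $(\alpha,\beta)$.

The constant $2\sqrt3-3$ in our explicit results comes from a computer-assisted inequality of~\cite{AD}. The characterization by $\cR$, and the optimality of $\alpha=1-\beta$ for $\beta\ge5/9$, are proved here without that inequality.

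\section{Setting and Notation}\label{sec:setting}

Inequalities between vectors, and the operations $\vee$, $\wedge$ and $\odot$ (product), are coordinate-wise. The word \emph{smooth} means infinitely differentiable.

\begin{definition}[DR-submodular function]
A continuously differentiable function $H$ on a box is DR-submodular if $\nabla H(z)\ge\nabla H(z')$ whenever $z\le z'$.
\end{definition}

For smooth $H$, this says that all second partial derivatives are non-positive. A DR-submodular function is concave on every segment with comparable endpoints. It remains DR-submodular after composition with an affine map whose linear part is non-negative.

Throughout, $G,C\colon[0,1]^n\to\mathbb{R}_{\ge0}$ are continuously differentiable, $G$ is DR-submodular, and $C$ is concave. We may query their values and gradients anywhere in the cube, and real arithmetic has unit cost. The non-empty compact convex set $P\subseteq[0,1]^n$ is down-closed. It is also solvable, meaning that a linear function can be maximized over it in some time $S$. Let $F=G+C$, $\OPT=\max_PF$ and $D=\max_{x\in P}\|x\|_2$. As in~\cite{BoF,Qi}, an $(\alpha,\beta)$ guarantee must hold against every $o\in P$, and thus in particular against a maximizer of $F$.

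\begin{lemma}\label{lem:basic}
Let $H\ge0$ be DR-submodular on a box that contains $z$ and $z'$, and let $\theta\in[0,1]$.
\begin{enumerate}
\item[(i)] $H((1-\theta)z+\theta z')\ge(1-\theta)^2H(z)$.
\item[(ii)] $\inner{\nabla H(z),z'-z}\ge-2H(z)$.
\item[(iii)] If $z\in[0,1]^n$ and $z\le Kx$ for some $x\in P$ and $K\ge1$, then $G(z)\le K\cdot\OPT$.
\item[(iv)] If $z^1,\dots,z^r$ are obtained from $z\in[0,1]^n$ by zeroing pairwise disjoint sets of coordinates, then $\sum_\ell G(z^\ell)\ge(r-1)G(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z'-z=d^-+d^+$, with $d^-=z\wedge z'-z$ and $d^+=z\vee z'-z$. For (i), move from $z$ by $\theta d^-$ and then by $\theta d^+$. Each move covers a $\theta$ fraction of a segment in the box on which $H$ is concave and non-negative, so it keeps a $1-\theta$ fraction of the value. For (ii), concavity gives $\inner{\nabla H(z),d^\pm}\ge H(z+d^\pm)-H(z)\ge-H(z)$. For (iii), note that $z/K\in P$ and $G(z/K)\ge G(z)/K$. For (iv), zero the sets one after the other. The loss in step $\ell$ is at least $G(z)-G(z^\ell)$, and the total loss is at most $G(z)$.
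\end{proof}

We now define the region $\cR$. Given $q\in(0,1)^k$ and a function $H$ of $u,v\in[0,1]^k$ (and possibly of further variables), let
\[
m_j=q_ju_j+(1-q_j)v_j,\qquad \sigma=\frac1k\sum_{j=1}^km_j,\qquad I_jH=(1-q_j)H_{u_j}-q_jH_{v_j},
\]
where subscripts on functions denote partial derivatives. Thus $I_j$ differentiates in a direction that keeps $m$ fixed and increases $u_j-v_j$ at unit rate. Points with $u=v$ are called \emph{diagonal}.

\begin{definition}[Tests and the region $\cR$]
A \emph{balanced test} consists of a rational vector $q\in(0,1)^k$, for some $k\ge1$, and a smooth non-negative DR-submodular function $J(u,v)$ on $[0,1]^{2k}$ such that $I_jJ=0$ at all diagonal points for all $j$. The region $\cR$ consists of the pairs $(\alpha,\beta)\in[0,1]^2$ such that, for every balanced test and every $\lambda\ge0$,
\begin{equation}\label{eq:region}
\max_{\vzero\le y\le q}\Big\{J(y,y)+\lambda\min_j\frac{y_j}{q_j}\Big\}\ \ge\ \alpha J(\vone,\vzero)+\beta\lambda.
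\end{equation}
\end{definition}

The region is closed, convex and down-closed, and taking $y=q$ shows that it contains $(0,1)$. Intuitively, $u_j$ and $v_j$ are the averages of a block of coordinates inside and outside a hidden solution, which occupies a $q_j$ fraction of the block. Balance says that gradients at diagonal points do not reveal this solution.

We fix a smooth non-increasing function $\omega\colon\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. Finally, both of our algorithms use online gradient ascent~\cite{Z}, with projections computed by the Frank-Wolfe method.

\begin{lemma}\label{lem:ascent}
Let $Q$ be a solvable compact convex set of diameter at most $\Delta$. There is a deterministic procedure $\textsc{Ascent}(Q,T)$ which, in each round $t=1,\dots,T$, picks $x^{(t)}\in Q$ and then receives a vector $g^{(t)}$ of norm at most $1$. It makes $O(T)$ linear optimizations per round, and $\sum_t\inner{g^{(t)},z-x^{(t)}}\le2\Delta\sqrt T$ for every $z\in Q$.
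\end{lemma}
\begin{proof}
Start anywhere in $Q$. Let $\gamma=\Delta/\sqrt T$ and $a=x^{(t)}+\gamma g^{(t)}$. Among its first $N$ iterates, the Frank-Wolfe method for minimizing $\frac12\|x-a\|^2$ over $Q$ has one whose duality gap $\max_{z\in Q}\inner{a-x,z-x}$ is $O(\Delta^2/N)$~\cite[Theorem~2]{J}. Hence $O(T)$ steps give a point $x^{(t+1)}$ with gap at most $\gamma^2$. Then
\[
\|x^{(t+1)}-z\|^2\le\|a-z\|^2+2\gamma^2\le\|x^{(t)}-z\|^2-2\gamma\inner{g^{(t)},z-x^{(t)}}+3\gamma^2,
\]
and the lemma follows by summing over $t$.
\end{proof}

\section{Main Algorithms and Results}\label{sec:results}

Table~\ref{tab} compares our guarantees with earlier ones. Section~\ref{sec:approx} extends Inequality~\eqref{eq:region} to functions that are only approximately balanced, and only at finitely many points. Section~\ref{sec:balancing} shows how an algorithm can enforce these finitely many conditions. Section~\ref{sec:fast} gives the faster algorithm.

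\begin{table}[h]
\centering\small
\caption{Guarantees for non-negative, non-monotone $G$ and down-closed $P$. Here $L$ is a Lipschitz constant of the gradients and $M$ is a bound on their norms. The first two rows need only $\nabla F$.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Algorithm & $C$ & $(\alpha,\beta)$ & Error\\
\midrule
Measured Greedy Frank-Wolfe~\cite{MFK} & non-neg. & $(1/e,\,1/e)$ & $O(\eps LD^2)$\\
Measured Greedy Frank-Wolfe~\cite{MFK} & monotone, non-neg. & $(1/e,\,1-1/e)$ & $O(\eps LD^2)$\\
Chen et al.~\cite{CGLSZ}, run on $G$ & non-neg. & $(\chi,\,0)$ & $\eps\cdot\OPT$\\
\midrule
Balancing Frank-Wolfe & non-neg. & all of $\cR$ (optimal) & $\eps\cdot\OPT$\\
Shrinking Frank-Wolfe & non-neg. & $(\alpha,1-\alpha)$, $\alpha\le2\sqrt3-3$ & $O(\eps MD)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Approximately Balanced Functions}\label{sec:approx}

In this section we fix $\delta\in(0,1/4]$ and a rational $q\in(0,1)^k$. We consider pairs of functions $A(u,v,s)$ and $B(u,v,s)$ on a box $\Omega=[0,1]^{2k}\times[0,U]$. In the application, $s$ scales the small coordinates of an iterate, and $B$ is the gain from adding the corresponding coordinates of $o$. Define
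\[
\val_\lambda(A)=\max_{\vzero\le y\le q,\ 0\le s\le1}\big\{A(y,y,s)+\lambda\min\{s,y_1/q_1,\dots,y_k/q_k\}\big\}.
\]
We first treat pairs that are exactly balanced.

\begin{lemma}\label{lem:exact}
Let $U\ge6$, and let $A,B\ge0$ be smooth functions on $\Omega$ such that
\begin{itemize}
\item all second partial derivatives of $A$ and of $A+B$ are negative;
\item $B$ is non-increasing, $B\le2$, and $B=0$ when $s\ge U/2$;
\item $A_s\ge\delta$ everywhere, and at diagonal points $A_s\ge B+\delta$ and $I_jA=0$ for all $j$.
\end{itemize}
Then $\val_\lambda(A)\ge\alpha\,(A+B)(\vone,\vzero,0)+\beta\lambda$ for all $(\alpha,\beta)\in\cR$ and $\lambda\ge0$.
\end{lemma}
\begin{proof}
We build a balanced test with one more pair of variables. Let $\zeta$ be the convolution of $t\mapsto(1-\delta/10)\max\{t+\delta/2,0\}$ with a smooth symmetric density on $[-\delta/4,\delta/4]$. Then $\zeta\ge0$, $0\le\zeta'<1$, and $\zeta=0$ on $(-\infty,-3\delta/4]$. By Jensen's inequality, $\zeta(t)>t$ for all $t\le2$. Put $Y=\zeta(B-A_s)$. This function vanishes near every diagonal point and whenever $s\ge U/2$. Moreover, for every variable $a$ among $u,v,s$,
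\begin{equation}\label{eq:Y}
A_s+Y-B>0,\qquad (A_s+Y)_a=(1-\zeta')A_{sa}+\zeta'B_a<0.
\end{equation}
Extend $B$ and $Y$ by zero to $s>U$.

For small $\rho>0$, choose smooth concave non-decreasing functions $\phi$ and $\psi$ on $[0,\infty)$ as follows. The function $\phi$ is the identity on $[0,\rho]$ and never exceeds $2\rho$. The function $\psi$ is the identity on $[0,U-1]$ and is constant on $[U,\infty)$. For $s\ge0$ and $r\in[0,1]$, let
\[
H(u,v,s,r)=A\big(u,v,\psi(s+\phi(r))\big)+(r-\phi(r))\,B(u,v,s)+\phi(r)\,Y(u,v,s).
\]
This function is smooth and non-negative, and we claim that it is DR-submodular. For $s>U/2$ only the first term remains. It is DR-submodular because $A_s\ge0$, and $\psi(s+\phi(r))$ is non-decreasing with non-positive second partial derivatives. For $s\le U-2$ the function $\psi$ acts as the identity, and for variables $a,b$ among $u,v,s$ we have
\begin{align*}
H_{ab}&=(1-r)A_{ab}+r(A+B)_{ab}+O(\rho),\\
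H_{ar}&=\phi'\cdot\big[(A_s+Y)_a+O(\rho)\big]+(1-\phi')B_a,\\
H_{rr}&=\phi''\cdot\big[A_s+Y-B+O(\rho)\big]+(\phi')^2\big[A_{ss}+O(\rho)\big].
\end{align*}
By~\eqref{eq:Y} and compactness, all of these are non-positive once $\rho$ is small. The two ranges of $s$ cover $[0,\infty)$, so the claim holds.

Choose a rational $q_*\in(0,1)$ with $(1-q_*)\rho/q_*>U$, which implies $q_*<\rho$. Add the variables $u_*,v_*\in[0,1]$, and define
\[
J=H\big(u,v,(1-q_*)v_*/q_*,\,u_*\big).
\]
Consider a diagonal point with $u_*=v_*=y_*$. If $y_*\ge\rho$, then near this point $J=A(u,v,\psi(U))$. If $y_*<\rho$, then near it $J=A(u,v,\psi(m_*/q_*))$, where $m_*=q_*u_*+(1-q_*)v_*$. In both cases all $k+1$ balance conditions hold, so $J$ is a balanced test for $(q,q_*)$.

For $y_*\le q_*$ the diagonal value of $J$ is $A(y,y,y_*/q_*)$. Hence the left side of~\eqref{eq:region} equals $\val_\lambda(A)$. The lemma follows because $J(\vone,\vzero)\to(A+B)(\vone,\vzero,0)$ as $\rho\to0$.
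\end{proof}

The next lemma relaxes the hypotheses. Its constants do not depend on $A$ or $B$.

\begin{lemma}\label{lem:robust}
There is $U\ge6$, depending only on $\delta$ and $q$, such that for every $K\ge1$ there are $\eta>0$ and a finite set $\Gamma\subset(0,1)^k\times(0,U)$ with the following property. Suppose that $A,B$ are continuously differentiable on $\Omega$ and
\begin{enumerate}
\item[(a)] $A$ and $A+B$ are non-negative and DR-submodular, $A\le K$, and $A_s\ge-\delta$;
\item[(b)] $B$ is non-increasing and $-\delta\le B\le1$;
\item[(c)] for every $(y,s)\in\Gamma$, at the point $(y,y,s)$ we have $B<A_s+\eta$ and $|I_jA|<\eta$ for all $j$.
\end{enumerate}
Then $\val_\lambda(A)\ge\alpha(1-4\delta)(A+B)(\vone,\vzero,0)+\beta\lambda-12\delta$ for all $(\alpha,\beta)\in\cR$ and $\lambda\in[0,1]$.
\end{lemma}
\begin{proof}
We may assume that $A$ and $B$ are smooth. Indeed, replace each $H\in\{A,B\}$ by $z\mapsto\bE H((1-\rho)z+\rho z')$, where $z'$ has a smooth density supported in the interior of $\Omega$. This preserves (a) and (b). Values and gradients converge uniformly as $\rho\to0$, so (c) holds for small $\rho$ and the conclusion passes to the limit.

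\emph{Step 1: averaging.} Let $\xi_0$ and $\xi=(\xi_1,\dots,\xi_k)$ be independent random variables with fixed smooth densities, supported on $[1-2\delta,1-\delta]$ for $\xi_0$ and on $[\delta q_j,2\delta q_j]$ for $\xi_j$. For $H\in\{A,B\}$, define on $\Omega$
\[
\bar H(u,v,s)=\bE\,H\big((1-2\delta)u+\xi,\ (1-2\delta)v+\xi,\ \xi_0(s+\delta)\big).
\]
The pair $\bar A,\bar B$ still satisfies (a) and (b). The random map takes diagonal points to diagonal points, preserves the constraints $y\le q$ and $s\le1$, and keeps at least a $1-2\delta$ fraction of every coordinate. It takes $(\vone,\vzero,0)$ to $(1-2\delta)(\vone,\vzero,0)+2\delta z'$ for some $z'\in\Omega$. With Lemma~\ref{lem:basic}(i), these facts give
\begin{equation}\label{eq:avg}
\val_\lambda(\bar A)\le\val_\lambda(A)+2\delta,\qquad(\bar A+\bar B)(\vone,\vzero,0)\ge(1-4\delta)(A+B)(\vone,\vzero,0).
\end{equation}
Next, $\bar B_{u_j}+\bar B_{v_j}=(1-2\delta)\bE[\partial B/\partial\xi_j]$ and $(s+\delta)\bar B_s=\bE[\xi_0\,\partial B/\partial\xi_0]$, where $B$ is evaluated at the random point. Integrate by parts against the densities and use $|B|\le1$. Since $\bar B_{u_j}$ and $\bar B_{v_j}$ have the same sign, we get
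\begin{equation}\label{eq:lip}
|\bar B_{u_j}|,\ |\bar B_{v_j}|=O(1),\qquad|\bar B_s|=O\big(1/(s+1)\big).
\end{equation}
The constants here and in Step 2 depend only on $\delta$ and $q$.

\emph{Step 2: choosing $U$.} Define
\[
B^\circ=\omega(s/U)\cdot(\bar B+\delta),\qquad Z=\sqrt{s+1}\cdot(3-\sigma-\sigma^2).
\]
Note that $Z\ge1$ and $Z_s\ge0$. There is a constant $c>0$ such that, for all variables $a,b$ among $u,v$,
\[
Z_{ab}\le-c,\qquad Z_{as}\le-\frac{c}{\sqrt U},\qquad Z_{ss}\le-\frac{c}{\sqrt U(s+1)}.
\]
The Hessian of $\bar A+B^\circ$ is a convex combination of the Hessians of $\bar A$ and $\bar A+\bar B$, plus terms in which $\omega$ is differentiated. By~\eqref{eq:lip}, the extra term in entry $(a,s)$ is $\omega'\bar B_a/U=O(1/U)$. The extra term in entry $(s,s)$ is
\[
2\omega'\bar B_s/U+\omega''\cdot(\bar B+\delta)/U^2=O\big(1/(U(s+1))\big),
\]
and there are no others. We can therefore fix $U\ge6$, depending only on $\delta$ and $q$, such that $\bar A+B^\circ+\delta Z/2$ is DR-submodular.

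\emph{Step 3: choosing $\Gamma$ and $\eta$.} From now on, constants may also depend on $U$ and $K$. Identify a diagonal point $(y,y,s)$ with $(y,s)$. The images of diagonal points under the random map of Step 1 lie in a fixed compact box $W\subset(0,1)^k\times(0,U)$. Cut every side of $W$ into $\nu$ equal parts, and let $\Gamma$ be the resulting grid.

On $W$, the functions $A_{u_j},A_{v_j},A_s$ and $B$ are non-increasing. They are also bounded by a constant, since $A$ takes values in $[0,K]$ and is concave in each variable. For any such function, replacing it in each cell by its value at the lowest corner changes it by $O(1/\nu)$ in $L^1(W)$. To see this, note that the oscillations over the cells telescope along each of the $O(\nu^k)$ chains of cells in the grid direction $(1,\dots,1)$, and that a cell has volume $O(\nu^{-k-1})$. Thus (c) implies
\[
\int_W|I_jA|=O(\eta+1/\nu),\qquad\int_W\max\{B-A_s,0\}=O(\eta+1/\nu).
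\]

The image of $(y,s)$ under the random map has a density on $W$. This density and its first two derivatives with respect to $(y,s)$ are bounded by constants. Since $I_j\bar A(y,y,s)$ is $1-2\delta$ times the integral of $I_jA$ against this density, the function
\[
E(u,v,s)=\sum_{j=1}^k(I_j\bar A)(m,m,s)\cdot(u_j-v_j)
\]
and its derivatives of order at most two are $O(\eta+1/\nu)$. Similarly, at diagonal points,
\[
\bar A_s=\bE[\xi_0A_s]\ge\bE[\xi_0B]-O(\eta+1/\nu)\ge\bar B-2\delta-O(\eta+1/\nu).
\]
Fix $\eta$ and $1/\nu$ so small that $|E|,|E_s|\le\delta$, all second partial derivatives of $\delta Z/2-E$ are negative, and $\bar A_s\ge\bar B-3\delta$ at diagonal points.

\emph{Step 4: applying Lemma~\ref{lem:exact}.} Let $A^\circ=\bar A-E+\delta(Z+5s)$. By Steps 2 and 3, all second partial derivatives of $A^\circ$ and $A^\circ+B^\circ$ are negative. Everywhere, $A^\circ\ge\bar A\ge0$ and $A^\circ_s\ge3\delta$. The function $B^\circ$ is non-increasing, takes values in $[0,2]$, and vanishes for $s\ge U/2$. At diagonal points we have $I_jE=I_j\bar A$, $I_jZ=0$ and $E=E_s=0$. Hence $I_jA^\circ=0$ and $A^\circ_s\ge\bar B+2\delta\ge B^\circ+\delta$ there. Lemma~\ref{lem:exact} now gives
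\[
\val_\lambda(A^\circ)\ge\alpha(A^\circ+B^\circ)(\vone,\vzero,0)+\beta\lambda\ge\alpha(\bar A+\bar B)(\vone,\vzero,0)+\beta\lambda.
\]
Finally, $A^\circ\le\bar A+10\delta$ at diagonal points with $s\le1$, and~\eqref{eq:avg} completes the proof.
\end{proof}

\subsection{Balancing Frank-Wolfe Algorithm}\label{sec:balancing}

Algorithm~\ref{alg:main} takes an accuracy parameter $\eps\in(0,1)$. Let $\delta=1/\lceil29/\eps\rceil$. Using $n$ linear optimizations, compute $w_i=\max_{x\in P}x_i$, and discard the coordinates with $w_i=0$. Down-closedness and convexity give $w/n\in P$. The iterates of the algorithm belong to
\[
P'=(1-2\delta)P+\delta w/n\subseteq P,
\]
and every $x\in P'$ satisfies $\delta w_i/n\le x_i\le1-\delta$.

\paragraph{Levels.} Let $q_j=(1-\delta)^j$, and choose $k_0$ with $q_{k_0}\le\delta$. We define the \emph{levels} $\ell=1,\dots,1/\delta$ in order. At level $\ell$, let $k=k_{\ell-1}$ and $q=(q_1,\dots,q_k)$. Take $U$ from Lemma~\ref{lem:robust}, set $K=U/q_k$, and take $\eta_\ell$ and $\Gamma$ from the same lemma. Then choose $k_\ell$ such that $\tau=q_{k_\ell}\le\delta/(2K)$. We suppress the dependence of $k,q,U,K,\Gamma,\tau$ on $\ell$, and we let $\eta=\frac12\min\{\delta,\eta_1,\dots,\eta_{1/\delta}\}$. All these quantities depend only on $\eps$.

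Fix a level and a point $x\in P'$. Coordinate $i$ has \emph{type} $j\in\{1,\dots,k\}$ if $q_j<x_i\le q_{j-1}$. It is \emph{small} if $x_i\le\tau$, and \emph{middle} if $\tau<x_i\le q_k$. For a given $x$, different levels have disjoint sets of middle coordinates. For $y\in[0,1]^k$ and $s\in[0,U]$, define the point $p=p_\ell(x,y,s)$ by
\[
p_i=\begin{cases}y_j&\text{if $i$ has type $j$},\\ x_i&\text{if $i$ is middle},\\(1-\delta)sx_i&\text{if $i$ is small}.\end{cases}
\]
Then $p\le Kx$, and the small coordinates of $p$ are at most $\delta$.

Let $i_1,i_2,\dots$ be the small coordinates in non-increasing order of $x_i$. Put $b^0=p_\ell(x,\vone,U)$ and $b^t=b^{t-1}+(1-\delta)e_{i_t}$. The vector $d=d_\ell(x)$ has the entries $d_{i_t}=G(b^t)-G(b^{t-1})$, and is zero elsewhere.

\paragraph{Directions.} The family $\cF$ consists of the following maps $g\colon P'\to\mathbb{R}^n$. Unspecified entries are zero, and $p$ stands for $p_\ell(x,y,s)$.
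\begin{enumerate}
\item[(F1)] The map $g(x)=\nabla C(x)$.
\item[(F2)] For every level, $(y,s)\in\Gamma$, type $j$ and choice of sign: $g_i(x)=\pm(q_j/x_i)\,\partial_iG(p)$ for $i$ of type $j$.
\item[(F3)] For every level and $(y,s)\in\Gamma$: $g_i(x)=(1-\delta)\,\partial_iG(p)$ for small $i$.
\item[(F4)] For every level: $g(x)=-d_\ell(x)$.
\end{enumerate}
The size of $\cF$ depends only on $\eps$. In the algorithm, $N$ is a large integer that also depends only on $\eps$. It is fixed in Lemma~\ref{lem:minimax}.

\begin{algorithm}[H]
\caption{\textsc{Balancing Frank-Wolfe}$(\eps)$}\label{alg:main}
\begin{algorithmic}
\STATE Let $X\gets\emptyset$ and $Q\gets\{z: w\odot z\in P'\}$.
\FOR{every $\theta\in\{0,1/N,\dots,1\}^{\cF}$}
\STATE Run $\textsc{Ascent}(Q,N^2n^4)$. When it picks $z$, add $x=w\odot z$ to $X$, and respond with the vector $w\odot\sum_{g\in\cF}\theta_g\,g(x)$, scaled to unit norm unless it is zero.
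\ENDFOR
\RETURN the point of largest $F$ value among all $p_\ell(x,y,s)$, where $\ell$ is a level, $x\in X$, and $s,y_1/q_1,\dots,y_k/q_k\in\{0,\delta^2,2\delta^2,\dots,1\}$.
\end{algorithmic}
\end{algorithm}

Every candidate $p_\ell(x,y,s)$ in the last line is at most $x$, so the output belongs to $P$. For the analysis we may assume $\OPT=1$, because the algorithm is invariant under scaling of the objective and the case $\OPT=0$ is trivial. Fix $o\in P$, and let $\hat o=(1-2\delta)o+\delta w/n\in P'$. By Lemma~\ref{lem:basic}(i) and concavity,
\begin{equation}\label{eq:ohat}
G(\hat o)\ge G(o)-4\delta,\qquad C(\hat o)\ge C(o)-2\delta.
\end{equation}
We write $z_{\mathrm{sm}}$ for the vector that agrees with $z$ on the small coordinates and is zero elsewhere. The first lemma explains the role of $d$.

\begin{lemma}\label{lem:d}
For every level and every $x\in P'$, we have $\inner{d,\hat o}\le G(b^0+(1-\delta)\hat o_{\mathrm{sm}})-G(b^0)\le1$ and $\inner{d,x}\ge-\delta/2$.
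\end{lemma}
\begin{proof}
Add the entries of $(1-\delta)\hat o_{\mathrm{sm}}$ to $b^0$ in the order $i_1,i_2,\dots$. Before step $t$ the current point is at most $b^{t-1}$. By DR-submodularity and concavity in coordinate $i_t$, this step gains at least $\hat o_{i_t}d_{i_t}$. The total gain is at most $G((1-\delta)\hat o_{\mathrm{sm}})-G(\vzero)\le1$. For the last claim, sum by parts, with $x_{i_{t+1}}=0$ for the last $t$:
\[
\inner{d,x}=\sum_t(x_{i_t}-x_{i_{t+1}})\big(G(b^t)-G(b^0)\big)\ge-\tau G(b^0)\ge-\tau K\ge-\delta/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bounded}
There is $\Lambda$, depending only on $\eps$, such that $x_i|g_i(x)|\le\Lambda$ and $\inner{g(x),\hat o-x}\ge-\Lambda$ for all $g\in\cF$, $x\in P'$ and $i$.
\end{lemma}
\begin{proof}
For (F1), concavity gives $\inner{\nabla C(x),z-x}\ge-C(x)\ge-1$ for every $z$ in the cube. Apply this with $z=x\pm\delta x_ie_i$ and with $z=\hat o$.

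For (F2) and (F3), recall that $\Gamma$ is a finite subset of $(0,1)^k\times(0,U)$. Hence there is $\gamma>0$, depending only on $\eps$, such that $p$ stays in the cube if its typed coordinates move by amounts in $[-\gamma,\gamma]$ and each small coordinate $i$ moves by an amount in $[-\gamma x_i,\gamma]$. By Lemma~\ref{lem:basic}(ii) and (iii), the inner product of $\nabla G(p)$ with such a displacement is at least $-2K$. The displacements $\pm\gamma x_ie_i$ give the first bound. The second follows from the displacement $\gamma(\hat o-x)_{\mathrm{sm}}$ and from the displacements with entries $\pm\gamma(q_j/x_i)(\hat o_i-x_i)$ on type $j$.

For (F4), both $b^{t-1}$ and $b^t$ are at most $(K+1)x/x_{i_t}$. Thus $x_{i_t}|d_{i_t}|\le K+1$ by Lemma~\ref{lem:basic}(iii). Lemma~\ref{lem:d} gives $\inner{-d,\hat o-x}\ge-2$.
\end{proof}

We can now show that some mixture of the visited points is nearly stationary for all the directions at once. The algorithm never needs to find this mixture.

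\begin{lemma}\label{lem:minimax}
If $N\ge3|\cF|\Lambda/(\delta\eta)$, then there is a distribution $\pi$ on $X$ such that $\bE_{x\sim\pi}\inner{g(x),\hat o-x}\le\eta$ for every $g\in\cF$.
\end{lemma}
\begin{proof}
Let $\mu$ be a distribution on $\cF$, and obtain $\theta$ by rounding its entries up to multiples of $1/N$. Consider the run of \textsc{Ascent} for $\theta$. Since $w_i\le nx_i/\delta$, Lemma~\ref{lem:bounded} shows that the responses have norm at most $|\cF|\Lambda n^{3/2}/\delta$ before scaling. The set $Q\subseteq[0,1]^n$ has diameter at most $\sqrt n$. So, by Lemma~\ref{lem:ascent}, one of the points $x$ visited in this run satisfies
\[
\sum_g\theta_g\inner{g(x),\hat o-x}\le\frac{2\sqrt n}{Nn^2}\cdot\frac{|\cF|\Lambda n^{3/2}}{\delta}\le\frac{2\eta}3.
\]
As $0\le\theta_g-\mu_g\le1/N$, the lower bound in Lemma~\ref{lem:bounded} gives $\sum_g\mu_g\inner{g(x),\hat o-x}\le2\eta/3+|\cF|\Lambda/N\le\eta$. Such a point $x\in X$ exists for every $\mu$. The minimax theorem for the finite game on $\cF\times X$ now yields $\pi$.
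\end{proof}

\begin{lemma}\label{lem:value}
For every $(\alpha,\beta)\in\cR$, the output of Algorithm~\ref{alg:main} has value at least $\alpha G(o)+\beta C(o)-29\delta$.
\end{lemma}
\begin{proof}
All expectations are over $x\sim\pi$. Let $\lambda=\bE\,C(x)\in[0,1]$. By concavity, Lemma~\ref{lem:minimax} for (F1), and~\eqref{eq:ohat}, we have $\lambda\ge C(\hat o)-\eta\ge C(o)-3\delta$.

Let $\hat o^{\ell,x}$ be $\hat o$ with the middle coordinates of $x$ at level $\ell$ set to zero. By Lemma~\ref{lem:basic}(iv), some level satisfies $\bE\,G(\hat o^{\ell,x})\ge(1-\delta)G(\hat o)$. Fix this level. For $(u,v,s)\in\Omega$, let $z^x(u,v,s)$ agree with $p_\ell(x,\cdot,s)$ on the small and middle coordinates. For $i$ of type $j$, let
\[
z^x_i=o'_iu_j+(1-o'_i)v_j,\qquad\text{where }o'_i=(q_j/x_i)\,\hat o_i\in[(1-\delta)\hat o_i,\hat o_i].
\]
Note that $z^x(y,y,s)=p_\ell(x,y,s)$ and $z^x\le b^0\le Kx$. Define
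\[
A=\bE\,G(z^x),\qquad B=\bE\big[G(z^x+(1-\delta)\hat o_{\mathrm{sm}})-G(z^x)\big].
\]
We verify the hypotheses of Lemma~\ref{lem:robust}.

(a) The map $z^x$ is affine with non-negative coefficients, so $A$ and $A+B$ are non-negative and DR-submodular. Lemma~\ref{lem:basic}(iii) gives $G(z^x)\le K$, and hence $A\le K$. The point $z^x+(1-\delta)x_{\mathrm{sm}}/\tau$ is in the cube, so Lemma~\ref{lem:basic}(ii) gives $A_s\ge-2\tau K\ge-\delta$.

(b) By DR-submodularity, $B$ is non-increasing and at most $\bE\,G((1-\delta)\hat o_{\mathrm{sm}})\le1$. Since $z^x\le b^0$, Lemma~\ref{lem:d} and Lemma~\ref{lem:minimax} for (F4) give $B\ge\bE\inner{d,\hat o}\ge\bE\inner{d,x}-\eta\ge-\delta$.

(c) Let $(y,s)\in\Gamma$ and $p=p_\ell(x,y,s)$. We have $(1-q_j)o'_i-q_j(1-o'_i)=(q_j/x_i)(\hat o_i-x_i)$. Therefore, at $(y,y,s)$,
\[
I_jA=\bE\sum_{i\text{ of type }j}\frac{q_j}{x_i}\,\partial_iG(p)(\hat o_i-x_i),\qquad
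B-A_s\le\bE\sum_{i\text{ small}}(1-\delta)\,\partial_iG(p)(\hat o_i-x_i),
\]
where the inequality uses concavity along $\hat o_{\mathrm{sm}}$. By Lemma~\ref{lem:minimax} for (F2) and (F3), both $|I_jA|$ and $B-A_s$ are at most $\eta<\eta_\ell$.

The middle coordinates of $x$ are at most $\delta$. Hence $z^x(\vone,\vzero,0)+(1-\delta)\hat o_{\mathrm{sm}}$ has the form $(1-\delta)\hat o^{\ell,x}+\delta z'$ with $z'$ in the cube. By Lemma~\ref{lem:basic}(i) and the choice of the level,
\[
(A+B)(\vone,\vzero,0)\ge(1-\delta)^3G(\hat o)\ge G(o)-7\delta.
\]
Lemma~\ref{lem:robust} thus provides $y\le q$ and $s\le1$ such that, for $t=\min\{s,y_1/q_1,\dots,y_k/q_k\}$ and $p=p_\ell(x,y,s)$,
\begin{equation}\label{eq:good}
\bE\,[G(p)+t\,C(x)]\ge\alpha G(o)+\beta C(o)-26\delta.
\end{equation}

Round $s$ and the ratios $y_j/q_j$ up to multiples of $\delta^2$. This turns $p$ into a candidate $p'$ of the algorithm, with $p\le p'\le x$ and $\|p'-p\|_\infty\le\delta^2$. Since $x\le(1-\delta)\vone$, the point $p+(p'-p)/\delta$ is in the cube. So Lemma~\ref{lem:basic}(i) gives $G(p')\ge G(p)-2\delta$. Moreover, $(1-\delta)tx\le p'\le x$. Thus $p'$ is a convex combination of $x$, with weight $(1-\delta)t$, and another point of the cube. This gives $C(p')\ge(1-\delta)t\,C(x)\ge t\,C(x)-\delta$. By~\eqref{eq:good}, $\bE\,F(p')\ge\alpha G(o)+\beta C(o)-29\delta$, and the best candidate is at least as good.
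\end{proof}

The following theorem collects what we have proved.

\begin{theorem}\label{thm:main}
For every fixed $\eps\in(0,1)$, Algorithm~\ref{alg:main} is deterministic, runs in $O_\eps(n^8(n+S))$ time, and makes $O_\eps(n^4)$ gradient queries and $O_\eps(n^5)$ value queries. Its output $y\in P$ satisfies
\[
F(y)\ge\alpha\cdot G(o)+\beta\cdot C(o)-\eps\cdot\OPT\qquad\text{for all }(\alpha,\beta)\in\cR\text{ and all }o\in P.
\]
\end{theorem}
\begin{proof}
The guarantee is Lemma~\ref{lem:value}, since $29\delta\le\eps$ and the algorithm depends on none of $o,\alpha,\beta$. There are $O_\eps(1)$ runs of \textsc{Ascent}, each with $O_\eps(n^4)$ rounds. A round makes $O_\eps(n^4)$ Frank-Wolfe steps, $O_\eps(1)$ gradient queries, and $O_\eps(n)$ value queries for (F4). It contributes $O_\eps(1)$ candidates.
\end{proof}

\subsection{Shrinking Frank-Wolfe Algorithm}\label{sec:fast}

The constants in Theorem~\ref{thm:main} grow very quickly with $1/\eps$. For an explicit part of the trade-off this can be avoided. In this section we assume a known bound $M$ on $\|\nabla G\|_2$ and $\|\nabla C\|_2$ over the cube. Let $\alpha_0=2\sqrt3-3$, and let $h$ act on each coordinate by
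\[
h(r)=\begin{cases}1-e^{-r}&\text{if }r\le1-\sqrt3/2,\\ r/(r+\sqrt3/2)&\text{otherwise}.\end{cases}
\]

\begin{lemma}[Aggarwal and Du~{\cite[Theorem 4.2 and Section 5.1]{AD}}]\label{lem:AD}
For every $x\in[0,1]^n$ there is a vector $g(G,x)$ such that
\[
\alpha_0G(o)\le G(h(x))+\alpha_0\inner{g(G,x),o-x}\qquad\text{for all }o\in[0,1]^n.
\]
Its $i$-th entry is the integral of $\partial_iG$ against an explicit signed measure on the cube. This measure does not depend on $G$, has total variation at most $9/4$, and can be sampled efficiently.
\end{lemma}

Sampling one point per coordinate gives an unbiased estimate $\hat g(x)$ of $g(G,x)$ from $n$ gradient queries. Since $\partial_iG$ always lies between $\partial_iG(\vone)$ and $\partial_iG(\vzero)$, we have $\|\hat g(x)\|_2\le\frac94\sqrt2M\le4M$.

\begin{algorithm}[H]
\caption{\textsc{Shrinking Frank-Wolfe}$(\eps)$}\label{alg:fast}
\begin{algorithmic}
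\STATE Let $T\gets\lceil\eps^{-2}\rceil$.
\STATE Run $\textsc{Ascent}(P,T)$, responding to each point $x^{(t)}$ with $[\alpha_0\hat g(x^{(t)})+(1-\alpha_0)\nabla C(x^{(t)})]/(4M)$.
\STATE Run $\textsc{Ascent}(P,T)$, responding to each point $z^{(t)}$ with $\nabla C(z^{(t)})/M$.
\RETURN the point of largest $F$ value among all $h(x^{(t)})$ and $z^{(t)}$.
\end{algorithmic}
\end{algorithm}

The output is feasible because $h(x)\le x$. The next lemma shows that $h$ keeps a $1-\alpha_0$ fraction of the concave summand.

\begin{lemma}\label{lem:joint}
For all $x,o\in P$,
\[
F(h(x))\ge\alpha_0G(o)+(1-\alpha_0)C(o)-\inner{\alpha_0g(G,x)+(1-\alpha_0)\nabla C(x),\,o-x}.
\]
\end{lemma}
\begin{proof}
We have $1/(1+\sqrt3/2)=1-\alpha_0$ and $1-e^{-r}\ge r(1-r/2)$. Hence $(1-\alpha_0)x\le h(x)\le x$, and so $h(x)=(1-\alpha_0)x+\alpha_0z$ for some $z$ in the cube. By concavity and non-negativity,
\[
C(h(x))\ge(1-\alpha_0)C(x)\ge(1-\alpha_0)\big[C(o)-\inner{\nabla C(x),o-x}\big].
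\]
Adding Lemma~\ref{lem:AD} completes the proof.
\end{proof}

\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg:fast} makes $O(n\eps^{-2})$ oracle queries and $O(\eps^{-4})$ linear optimizations. For all $\alpha\in[0,2\sqrt3-3]$ and $o\in P$, its output $y$ satisfies
\[
\bE\,F(y)\ge\alpha\cdot G(o)+(1-\alpha)\cdot C(o)-O(\eps MD).
\]
\end{theorem}
\begin{proof}
The counts are immediate from Lemma~\ref{lem:ascent}. Average Lemma~\ref{lem:joint} over the points $x^{(t)}$. Each estimate is unbiased given the past, so by Lemma~\ref{lem:ascent} the expected average of the inner products is $O(\eps MD)$. This proves the case $\alpha=\alpha_0$. The same lemma and concavity give a point $z^{(t)}$ with $F(z^{(t)})\ge C(z^{(t)})\ge C(o)-O(\eps MD)$, which proves the case $\alpha=0$. The other cases are convex combinations of these two.
\end{proof}

\section{Optimality and Explicit Bounds}

\subsection{Pairs Outside the Region}

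The lower bound hides a solution using the method of Vondr\'ak~\cite{V}, as adapted to balanced tests in~\cite{CGLSZ}. The following flattening step comes from these works, and we include a proof for completeness.

\begin{lemma}\label{lem:flat}
For every balanced test $J$ and every $\kappa>0$, there are $\rho>0$ and a smooth non-negative DR-submodular function $J^*$ such that $|J^*-J|\le\kappa$, and $J^*(u,v)=J^*(m,m)$ whenever $\|u-v\|_2\le\rho$.
\end{lemma}
\begin{proof}
Let $J^0(u,v)=J(m,m)$, which is DR-submodular, and let $r=\|u-v\|_2$. By balance, $J-J^0$ and its gradient vanish at diagonal points. They are therefore $O(r^2)$ and $O(r)$, respectively. Put $\Lambda=\ln(1/\rho)$ and $\phi=\omega(\ln(r/\rho)/\Lambda)$, so that $\phi=1$ for $r\le\rho$ and $\phi=0$ for $r\ge\sqrt\rho$. The first and second derivatives of $\phi$ are $O(1/(\Lambda r))$ and $O(1/(\Lambda r^2))$. Thus $(1-\phi)J+\phi J^0$ is within $O(\rho)$ of $J$, and its second partial derivatives are at most $O(1/\Lambda)$. For small $\rho$, adding $\frac\kappa2(1-\sigma^2)$ gives the required function.
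\end{proof}

\begin{theorem}\label{thm:hard}
For every $(\alpha,\beta)\in[0,1]^2\setminus\cR$ there are $\eps,c>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $e^{cn}$ value and gradient queries, there are an instance and a point $o\in P$ for which its output $y\in P$ satisfies
\[
\bE\,F(y)<\alpha\cdot G(o)+\beta\cdot C(o)-\eps.
\]
In this instance, $P$ is a known partition matroid polytope, $C$ is known and monotone, both functions are smooth, and $\OPT$, $LD^2$ and $MD$ are at most $1$.
\end{theorem}
\begin{proof}
Take a test $J$ and a weight $\lambda$ that violate~\eqref{eq:region}, and let $V$ be the left side of that inequality. Fix $\kappa>0$ with $V+5\kappa\le\alpha J(\vone,\vzero)+\beta\lambda$, and take $J^*$ and $\rho$ from Lemma~\ref{lem:flat}.

Use $k$ blocks of $n/k$ coordinates each, where all $q_jn/k$ are integers. For $x\in[0,1]^n$, let $\bar x_j$ be the average of $x$ on block $j$, and let $P=\{x:\bar x\le q\}$. Mark a uniformly random $q_j$ fraction of block $j$. Let $u_j(x)$ and $v_j(x)$ be the averages of $x$ on the marked and unmarked coordinates of this block, so that $m=\bar x$. Define
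\[
G(x)=J^*(u(x),v(x)),\qquad G^0(x)=J^*(\bar x,\bar x),\qquad C(x)=-\frac\lambda a\ln\Big(\frac1k\sum_{j=1}^ke^{-a\bar x_j/q_j}\Big).
\]
The function $C$ is smooth, concave and monotone. For a large constant $a$, it exceeds $\lambda\min_j\bar x_j/q_j$ by an amount in $[0,\kappa]$. Hence $G^0+C\le V+2\kappa$ on $P$. On the other hand, the indicator vector $o$ of the marked coordinates is feasible, and $\alpha G(o)+\beta C(o)\ge V+4\kappa$.

For fixed $x$ we have $u_j-v_j=(u_j-\bar x_j)/(1-q_j)$. Hoeffding's inequality for sampling without replacement~\cite{H} therefore gives $\Pr[\|u(x)-v(x)\|_2\ge\rho]\le2ke^{-2cn}$ for a constant $c>0$. Outside this event, $G$ and $G^0$ agree in a neighborhood of $x$.

Fix the random bits of the algorithm and run it on $G^0$. Its queries and its output do not depend on the marks. By a union bound, with probability $1-o(1)$ none of them falls in the above event. In that case the run on $G$ is identical, and its output has value at most $V+2\kappa$. As $F$ is bounded independently of $n$, for large $n$ some choice of marks gives $\bE\,F(y)<V+3\kappa$.

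Finally, the linear map $x\mapsto(u(x),v(x))$ has norm $O(n^{-1/2})$, and $D\le\sqrt n$. So $\OPT$, $LD^2$ and $MD$ are $O(1)$, and scaling $G$ and $C$ by a constant makes them at most $1$.
\end{proof}

\subsection{The Shape of the Region}

We begin with a bound that does not use Lemma~\ref{lem:AD}. Its proof is a Double Greedy comparison~\cite{BFNS} of the kind behind the $4/9$ ratio of~\cite{AL}. We choose the meeting point so that it is also good for the concave summand.

\begin{lemma}\label{lem:49}
$(4/9,5/9)\in\cR$.
\end{lemma}
\begin{proof}
Consider a balanced test, ordered so that $q_1\le\dots\le q_k$, and let $f(y)=J(y,y)$. By balance, $J_{u_j}=q_j\partial_jf$ and $J_{v_j}=(1-q_j)\partial_jf$ at diagonal points. Let $\mu_j=\min\{q_j,1/4\}$ and $y_j=(q_j+\mu_j)/(2+\mu_j)$. Then $\frac59q_j\le y_j\le q_j$, so it suffices to prove $J(\vone,\vzero)\le\frac94f(y)$.

Start with $a=\vzero$ and $b=\vone$. In phase $j=1,\dots,k$, move $a_j$ and $b_j$ linearly to $y_j$ in unit time. Since $a\le b$, we have $J_{u_j}(b,a)\le q_j\partial_jf(a)$ and $J_{v_j}(b,a)\ge(1-q_j)\partial_jf(b)$. So in phase $j$ the time derivative of $J(b,a)+f(a)+\mu_jf(b)$ is at least
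\[
[y_j-q_j(1-y_j)]\,\partial_jf(a)+[(1-q_j)y_j-\mu_j(1-y_j)]\,\partial_jf(b).
\]
The two brackets sum to zero, and the first is non-negative because $\mu_j\ge q_j(1-q_j)$. As $\partial_jf(a)\ge\partial_jf(b)$, the derivative is non-negative. Writing $b^j$ for the value of $b$ after phase $j$, we obtain
\[
J(\vone,\vzero)\le2f(y)-f(\vzero)+\sum_{j=1}^k\mu_j\big[f(b^j)-f(b^{j-1})\big]\le(2+\mu_k)f(y)\le\tfrac94f(y).
\]
The second inequality is summation by parts, using $f\ge0$ and $\mu_1\le\dots\le\mu_k$.
\end{proof}

For upper bounds we use the directed cut instance of~\cite{V}, and the three gadgets of~\cite{FK} with new weights.

\begin{lemma}\label{lem:upper}
Every $(\alpha,\beta)\in\cR$ satisfies $\alpha+\beta\le1$ and $249\alpha+5\beta\le119$.
\end{lemma}
\begin{proof}
Let $q=(\delta,1-\delta,1/2)$ for a small rational $\delta>0$. Direct differentiation shows that
\[
J^1=u_1(1-v_2)+\tfrac{1-\delta}\delta v_1(1-u_2),\qquad J^2=m_2(1-u_3v_3),\qquad J^3=u_3+v_3-2u_3v_3
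\]
are balanced tests. Their values at $(\vone,\vzero)$ are $1$, $1-\delta$ and $1$. At a diagonal point with $y=(a,b,c)\le q$, their values are at most $1-b$, $b(1-c^2)$ and $2c(1-c)$. At such a point, also $\min_jy_j/q_j\le\min\{b,2c\}+\delta$. Taking $J=J^1$ and $\lambda=1$ in~\eqref{eq:region}, and letting $\delta\to0$, gives $\alpha+\beta\le1$.

Now take $J=84J^1+95J^2+70J^3$ and $\lambda=5$. It suffices to show that, for $b\in[0,1]$ and $c\in[0,1/2]$,
\[
84(1-b)+95b(1-c^2)+140c(1-c)+5\min\{b,2c\}\le119.
\]
The left side is piecewise linear in $b$, so we need only check $b\in\{0,1,2c\}$. For $b=0$ it is at most $84+35=119$. For $b=1$ it equals $95+150c-235c^2\le95+150^2/940<119$. For $b=2c$ it equals $84+172c-140c^2-190c^3$. Using the tangent bound $c^3\ge0.3675c-0.08575$, this is at most $100.2925+102.175^2/560<119$.
\end{proof}

\begin{theorem}\label{thm:shape}
For every $\beta\in[4-2\sqrt3,1]$, the largest $\alpha$ with $(\alpha,\beta)\in\cR$ is $1-\beta$. Moreover, $\rho^*=\max\{\rho:(\rho,\rho)\in\cR\}$ is the optimal approximation ratio for maximizing $F$ with polynomially many queries to $G$ and $C$, and
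\[
0.4641<2\sqrt3-3\le\rho^*\le\tfrac{119}{254}<0.4686.
\]
\end{theorem}
\begin{proof}
If $(\alpha,1-\alpha)\notin\cR$ for some $\alpha\le2\sqrt3-3$, then Theorem~\ref{thm:fast} would contradict Theorem~\ref{thm:hard}. (For $\alpha\le4/9$, membership also follows from Lemma~\ref{lem:49} and convexity.) Since $\cR$ is down-closed, this gives both lower bounds. Lemma~\ref{lem:upper} gives both upper bounds. Theorems~\ref{thm:main} and~\ref{thm:hard}, applied with $\alpha=\beta$, show that every ratio below $\rho^*$ is attainable and that no ratio above it is.
\end{proof}

\noindent\textbf{Remark:} The limit $\alpha+\beta\le1$ persists if the guarantee is required only against a maximizer of $F$. In the instance built from $J^1$ and $\lambda=1$, before scaling, $G$ and $C$ are both at most $1+\kappa$ on $P$, while $\OPT\ge2-\kappa$. So both summands are at least $1-2\kappa$ at every maximizer.

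\subsection{Access to the Sum Alone}

Although $(0,1)\in\cR$, an algorithm that sees only $F$ cannot come close to this pair, because $G$ can mask the gradient of $C$.

\begin{theorem}\label{thm:sum}
For every $\alpha\ge0$ and $\beta>3/4$ there is $\eps>0$ such that guaranteeing $\bE\,F(y)\ge\alpha G(o)+\beta C(o)-\eps\cdot\OPT$ for all $o\in P$, using only values and gradients of $F$, requires exponentially many queries. This holds even when $C$ is affine.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:flat} to the test $J=u+v-2uv$, with $k=1$ and $q=1/2$. Use the polytope and the random marks from the proof of Theorem~\ref{thm:hard}, and set
\[
G=J^*(u,v)-(u-v)+\kappa,\qquad C=1+u-v.
\]
Since $J\ge u-v$, both functions are non-negative. The function $G$ is DR-submodular, and $F=J^*+1+\kappa$. The diagonal values of $J$ are at most $1/2$. So the same indistinguishability argument shows that, for some choice of marks, $\bE\,F(y)\le3/2+2\kappa+o(1)$. The indicator vector $o$ of the marks has $C(o)=2$, and $\OPT\le2+2\kappa$. Taking $\kappa$ small proves the theorem.
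\end{proof}

\section{Conclusion}

We have characterized the attainable guarantees for the sum of a non-negative DR-submodular function and a non-negative concave function over a down-closed body, given an oracle for each summand. One algorithm attains all of them, and monotonicity of the concave summand makes no difference. Two questions remain open. The first is to find a closed form for the boundary of $\cR$ when $\beta<4-2\sqrt3$, which includes evaluating $\chi$. The second is to determine the optimal trade-off when only the sum can be queried.

\end{document}
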